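# The Price of Cross-Checking: Tight Bounds for Linear 4PC Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Four-party protocols (4PC) such as Trident tolerate one malicious corruption by letting the parties cross-check each other. Trident sends 6 ring elements per multiplication, and the best published protocols of this kind, Tetrad and Quad, send 5. We give cheaper protocols over $\mathbb Z_{2^\ell}$, secure with fairness given pre-shared keys for a pseudorandom function.

With random linear checks and no zero-knowledge proofs, every circuit can be evaluated with **3** elements per multiplication, at two rounds per layer. With only comparisons of collision-resistant hashes, **9/2** elements suffice, at one round per layer. With sublinear proofs, **5/2** elements suffice for circuits that have a small balanced cut, such as a batch of two predictions.

All three constants are optimal for *linear* multiplication protocols over a field, for every linear sharing scheme, batch size and number of rounds. The bound 9/2 assumes that one party receives no messages during evaluation, as in Trident, Tetrad and Quad.

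## I. Introduction

Private training and prediction are often outsourced to a few servers that compute on secret-shared data. Much of their traffic comes from multiplications and dot products, so frameworks are compared by the number of ring elements sent per gate.

With four servers and one corruption, Gordon et al. [2] obtained active security by *cross-checking*: two parties compute the same value and compare hashes. Their protocol sends 6 elements per gate. Trident [1] keeps this total, moves half of it offline, and lets one server rest during online evaluation. SWIFT [3] and Fantastic Four [4] also send 6 elements, while Tetrad [5] and Quad [6] send 5.

Semi-honest three-party protocols need only 3 elements [8], [9]. Distributed zero-knowledge proofs give active security at the same amortized cost [10], [11], but require heavier computation. This raises two questions. How much of the gap between 5 and 3 is forced by cross-checking? And what is the best cost with four parties if proofs are allowed?

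*Our Setting:* We use Trident's setting of four parties, one static malicious corruption, pre-shared keys and the ring $\mathbb Z_{2^\ell}$. We count all point-to-point communication, offline and online. Protocols based on homomorphic encryption or pseudorandom correlation generators are outside our comparison.

*Lower bounds:* The general lower bounds in [12], [13], [14] concern the order of growth of communication. Those in [15] concern three parties computing on private inputs. They do not determine the constants considered here.

### A. Our Contribution

| Verification | Protocol | Offline | Online | Total | Rounds per layer | Linear lower bound |
|---|---|---|---|---|---|---|
| Hash comparisons | Trident [1] | 3 | 3 | 6 | 1 | |
| | Tetrad [5], Quad [6] | 2 | 3 | 5 | 1 | |
| | $\Pi_{\sf Hash}$ | 3/2 | 3 | **9/2** | 1 | **9/2**† |
| Linear checks | $\Pi_{\sf Fast}$ | 1/2 | 3 | **7/2** | 1 | |
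| | $\Pi_{\sf Relay}$ | 0 | 3 | **3** | 2 | **3** |
| Sublinear proofs | Boyle et al. [11] | 0 | 3 | 3 | 1 | |
| | $\Pi_{\sf Split}$‡ | 1/2 | 2 | **5/2** | 1 | **5/2** |

*Table I: Amortized ring elements per multiplication. † If one party receives no messages. ‡ For circuits with a balanced cut of sublinear size. Crossing the cut takes a round.*

1) *Three elements without proofs.* In $\Pi_{\sf Relay}$, one online message is routed through a helper, who adds to it the correction that would otherwise be sent offline. The helper thereby gains a share of the product for free. This extra share makes every message linearly checkable by the three parties who did not send it.

2) *Below five with hashes alone.* One offline element can serve two different pairs of parties. This halves Trident's preprocessing. Staggering the gates that share an element protects against a cheating dealer.

3) *Below three with proofs.* The same packing gives 5/2 elements when the circuit can be divided between two pairs of evaluators.

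4) *Matching lower bounds.* Our model allows arbitrary local functions of the input shares and unlimited free checks, but received messages must be combined linearly. Within it, replacing proofs by linear checks costs exactly half an element per gate.

*Borrowed ideas:* Identity (1) below is that of the three-party protocol in [6], a variant of ASTRA [9]. The packing is an instance of index coding [16]. The proof system is the sum-check protocol [17], used as in [10], [11]. Brüggemann and Schneider [7] showed that delayed checks leak information in Trident and its successors. Following their repair, we reveal only one joint verdict. Lemma IV.2(a) is the familiar $Q^2$ condition [18].

*Scope:* We treat multiplications and dot products, but not truncation or conversions. We prove fairness, as Trident does, whereas [5] and [11] also offer guaranteed output delivery. We have not implemented the protocols.

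## II. Preliminaries and Definitions

Parties $P_0,\dots,P_3$ communicate synchronously over private, authenticated channels. A missing message is read as 0. The security parameter is $\kappa$. *Fairness* means that the ideal adversary may abort only before it sees the output, and then all parties abort.

The public circuit $\sf ckt$ is over $R=\mathbb Z_{2^\ell}$ with $\ell\ge1$. It has $\sf I$ inputs, $\sf O$ outputs, multiplicative depth $D$, and $M$ multiplication gates, numbered in order of depth. Its other gates are affine. All our product formulas are bilinear, so a multiplication gate may be a dot product, at the same communication cost.

*a) Shared Key Setup:* For each $i$, the three parties other than $P_i$ share a key for a pseudorandom function (PRF). An *$i$-pad* is a fresh element of $R$ derived from this key.

*b) Small Trusted Computations:* Verification and output use a reactive trusted party $\mathcal F$. With four parties and one malicious corruption, such a party can be emulated with perfect security, guaranteed output delivery, and communication linear in its Boolean circuit size [19].

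## III. Our 4PC Protocols

### A. Sharing Semantics

In a sharing of $v$, each $P_i$ with $i\in\{1,2,3\}$ holds
$$m^i_v=v+\lambda^i_v,$$
and the other three parties know the mask $\lambda^i_v$. This is Trident's sharing in different coordinates, since each such $P_i$ can compute $m_v=v+\lambda^1_v+\lambda^2_v+\lambda^3_v$. Affine gates are evaluated locally. We call $v^i=m^i_v-\lambda^i_v$ the *version* of $v$ held by $P_i$. In an honest run, all versions equal $v$.

For a gate $z=xy$ and $\{i,j,k\}=\{1,2,3\}$, define
$$\alpha^i=m^i_xm^i_y,\qquad \beta^{ij}=-\lambda^i_xm^j_y-m^j_x\lambda^i_y,\qquad \gamma^{ij}=\lambda^i_x\lambda^j_y+\lambda^j_x\lambda^i_y-\lambda^i_x\lambda^i_y .$$
Expanding gives
$$xy=\alpha^i+\beta^{ij}+\gamma^{ij}.\tag{1}$$
Party $P_i$ knows $\alpha^i$, party $P_j$ knows $\beta^{ij}$, and both $P_0$ and $P_k$ know $\gamma^{ij}$ offline. A subscript $g$ on these terms names the gate.

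### B. Building Blocks

*a) Packing:* By (1), $P_i$ and a *partner* $P_j$ hold additive shares of $xy$ once they hold additive shares of $\gamma^{ij}$. One message provides these for two gates.

> **Protocol $\Pi_{\sf Pack}$.** Party $P_i$ has partner $P_j$ at gate $g$ and partner $P_k$ at gate $h$.
>
> **Offline:** With an $i$-pad $r$, party $P_0$ sends $P_i$ the *pack* $G=\gamma^{ij}_g+\gamma^{ik}_h+r$.
>
> **Online (local):**
> - At gate $g$, $P_i$ sets $A^i=\alpha^i_g+G$ and $P_j$ sets $B^{ij}=\beta^{ij}_g-\gamma^{ik}_h-r$.
> - At gate $h$, $P_i$ sets $A^i=\alpha^i_h+G$ and $P_k$ sets $B^{ik}=\beta^{ik}_h-\gamma^{ij}_g-r$.

Each partner knows the term intended for the other and cancels it. So at each gate the two values sum to the product. A pack may cover just one gate, in which case the absent $\gamma$ is 0.

*b) Passing a Wire:* Suppose that $P_1$ holds $m^1_v$ but $m^k_v$ has not been defined. Then $\lambda^k_v$ is a fresh $k$-pad, $P_1$ sends $m^1_v+\lambda^k_v$ to $P_k$, and $P_k$ subtracts $\lambda^1_v$.

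*c) Linear Checks:* A *check on $P_c$* is a sum of terms held by the other three parties that vanishes in an honest run. We mainly use
$$K^{ij}=(m^i_z-\alpha^i)-\beta^{ij}-(\gamma^{ij}+\lambda^i_z),\tag{2}$$
whose terms are held by $P_i$, $P_j$ and $P_0$. If $P_i$ and $P_j$ have correct versions of $x$ and $y$, then $K^{ij}=z^i-xy$.

> **Protocol $\Pi_{\sf Check}$.**
> - For each $c$, the parties other than $P_c$ derive from their common key a random 0/1 matrix $W_c$. It has $\kappa$ rows and one column per check on $P_c$.
> - Each of them multiplies its vector of terms by $W_c$ and gives the result to $\mathcal F$.
> - $\mathcal F$ accepts if, for every $c$, the three results sum to zero.

The compression takes $O(\kappa)$ ring additions per check and uses no extension ring.

### C. Stages of our 4PC Protocols

Each protocol consists of input sharing, evaluation, verification and output reconstruction. The first and last stages are common to all of them.

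*a) Input Sharing:* Let $P_o$ own $v$. For each $i\in\{1,2,3\}\setminus\{o\}$, the mask $\lambda^i_v$ is an $i$-pad, and $P_o$ sends $m^i_v$ to $P_i$. If $o\ne0$, then $\lambda^o_v=0$. For two recipients $P_i,P_j$, the *input check* on $P_o$ is
$$(m^i_v+\lambda^j_v)-(m^j_v+\lambda^i_v)=v^i-v^j.$$

*b) Output Reconstruction:* If verification rejects, everyone aborts. Otherwise the parties give $\mathcal F$ their shares of the output wires. It determines each mask by majority among the parties holding it, and announces the majority of the three versions.

### D. Three Elements with Linear Checks

Here we relax the sharing so that only $P_0$ holds $\lambda^3_v$. Let $(s,t)=(1,2)$ at gates of odd depth and $(s,t)=(2,1)$ at gates of even depth.

> **Protocol $\Pi_{\sf Relay}$.** For a gate $z=xy$, let $r$ be a 3-pad, $\lambda^1_z$ a 1-pad and $\lambda^2_z$ a 2-pad.
>
> **Offline (local):** $P_0$ sets $\lambda^3_z=r-\gamma^{s3}$.
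>
> **Online:**
> 1. $P_s$ sends $\mu_1=\alpha^s+r$ to $P_3$, who sets $m^3_z=\mu_1+\beta^{s3}$.
> 2. $P_3$ sends $\mu_2=\mu_1+\gamma^{st}+\lambda^t_z$ to $P_t$, who sets $m^t_z=\mu_2-r+\beta^{st}$.
> 3. $P_t$ sends $\mu_3=m^t_z+\lambda^s_z$ to $P_s$, who sets $m^s_z=\mu_3-\lambda^t_z$.
>
> **Verification:** Run $\Pi_{\sf Check}$ with the input checks and, for every gate, $K^{23}$ on $P_1$, $K^{13}$ on $P_2$ and $K^{12}$ on $P_3$.

Identity (1) for $(s,3)$ gives $m^3_z=xy+\lambda^3_z$. For $(s,t)$ it gives $m^t_z=xy+\lambda^t_z$, and hence $m^s_z=xy+\lambda^s_z$. Outside input sharing and its checks, no party other than $P_0$ uses $\lambda^3$.

The sender in step 3 of one layer is the sender in step 1 of the next, so these steps share a round. Party $P_0$ neither sends nor receives during evaluation.

### E. Nine Halves with Hash Comparisons

Read the indices $1,2,3$ cyclically. The partner of $P_i$ is $P_{i+1}$ at odd-numbered gates and $P_{i-1}$ at even-numbered gates. Thus any two consecutive gates can share a pack.

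> **Protocol $\Pi_{\sf Hash}$.**
>
> **Offline:** $P_1$ and $P_2$ each receive packs for the gates $\{1,2\},\{3,4\},\dots$. Party $P_3$ receives packs for $\{1\},\{2,3\},\{4,5\},\dots$.
>
> **Online:** At each gate and for each $i\in\{1,2,3\}$, let $\lambda^i_z$ be an $i$-pad. The partner $P_j$ of $P_i$ sends it $B^{ij}+\lambda^i_z$. Party $P_i$ adds $A^i$ to obtain $m^i_z$.
>
> **Verification:** Each of $P_1,P_2,P_3$ gives $\mathcal F$ a hash of its values $m_v$ for all inputs and products. Parties $P_2$ and $P_3$ also submit $P_3$'s first pack, $\gamma^{31}_1+r$, which $P_2$ can compute. $\mathcal F$ accepts if the three hashes agree and the two packs agree.

The staggering is needed. If all three parties grouped the gates alike, $P_0$ could add the same error to three packs without being noticed.

### F. Five Halves with Proofs

A *balanced cut* assigns every gate to side 2 or side 3, with at most $\lceil M/2\rceil$ multiplications on each side. Circuit inputs are available on both sides. The *size* $\chi$ of the cut is the number of gates whose output is used on the other side.

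Two predictions with the same model have $\chi=0$. A straight-line program with $w$ registers, cut halfway through its multiplications, has $\chi\le w$. This covers long training runs.

> **Protocol $\Pi_{\sf Split}$.** On side $j$, only $m^1_v$ and $m^j_v$ are computed.
>
> **Offline:** $P_1$ receives $\lceil M/2\rceil$ packs that cover all multiplications. Its partner on side $j$ is $P_j$.
>
> **Online:** At a multiplication on side $j$, let $\lambda^1_z$ be a 1-pad and $\lambda^j_z$ a $j$-pad. Simultaneously:
> - $P_j$ sends $B^{1j}+\lambda^1_z$ to $P_1$, who adds $A^1$ to obtain $m^1_z$.
> - $P_1$ sends $A^1+\lambda^j_z$ to $P_j$, who adds $B^{1j}$ to obtain $m^j_z$.
>
> Wires that cross the cut, and output wires, are passed to the remaining party $P_k$.
>
> **Verification:** Each party proves that it followed the protocol, using $\Pi_{\sf Prove}$ (Appendix A).

A variant, $\Pi_{\sf Fast}$, needs neither a small cut nor proofs. Put the first $\lceil M/2\rceil$ multiplications on side 2 and the rest on side 3. When a side is finished, pass all its products, so that all three parties hold every wire. Verify using $\Pi_{\sf Check}$ with the input checks and the following:

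- for each pack, $G-\gamma^{12}_g-\gamma^{13}_h-r$ on $P_0$;
- for each gate, $K^{23}$ and $K^{32}$ on $P_1$;
- for each gate on side $j$, $K^{1k}$ on $P_j$.

### G. Correctness and Security

**Theorem III.1.** *Assume the PRF key setup and, for $\Pi_{\sf Hash}$, a collision-resistant hash function. Each of the four protocols computes $\sf ckt$ with fairness against one static malicious corruption. Evaluation has the following costs in ring elements.*

1. *$\Pi_{\sf Relay}$: none offline, and $3M$ online in $2D+1$ rounds.*
2. *$\Pi_{\sf Hash}$: at most $3(M+1)/2$ offline, and $3M$ online in $D$ rounds.*
3. *$\Pi_{\sf Split}$, given a balanced cut of size $\chi$: $\lceil M/2\rceil$ offline and $2M+\chi$ online.*
4. *$\Pi_{\sf Fast}$: $\lceil M/2\rceil$ offline, and $3M$ online in at most $D+3$ rounds.*

*Inputs, outputs and verification cost a further $O(({\sf I}+{\sf O})\ell)+{\rm poly}(\kappa,\ell,\log|{\sf ckt}|)$ bits.*

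*Proof.* By (1) and induction over the gates, every version is correct in an honest run. The message counts follow from the descriptions. In particular, $\Pi_{\sf Hash}$ uses $2\lceil M/2\rceil+\lfloor M/2\rfloor+1$ packs. In $\Pi_{\sf Fast}$, at most one layer is divided between the sides, and there are two rounds of passing.

The work of $\mathcal F$ has Boolean size $O({\sf O}\ell)$ for the outputs and ${\rm poly}(\kappa,\ell,\log|{\sf ckt}|)$ for verification. Security is proved in Appendix B. ∎

## IV. Lower Bounds

We now work over an arbitrary field $\mathbb F$. The bounds therefore apply to any ring protocol that also works for $\ell=1$.

### A. The Linear Model

*a) Sharing schemes:* A scheme for $n$ secrets consists of a vector space $V$ of valid sharings $X=(X_0,\dots,X_3)$ and a linear map ${\rm sec}:V\to\mathbb F^n$. We need only one consequence of privacy: for every $i$ and every $x\in\mathbb F^n$, some sharing of $x$ has $X_i=0$. Shares may have any length, and different secrets may be shared differently or packed together.

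A set $S$ of parties is *qualified for* coordinate $g$ if $X_S=0$ implies ${\rm sec}(X)_g=0$.

*b) Protocols:* The parties hold sharings $X,Y\in V$ and input-independent randomness $\rho_0,\dots,\rho_3$, which may be arbitrarily correlated. A *quantity* of $P_i$ is a field element of the form
$$q=f(X_i,Y_i)+\varphi(\rho_i)+\sum_\mu c_\mu\,\mu.\tag{3}$$
Here $f$ and $\varphi$ are arbitrary functions, the $c_\mu$ are public constants, and $\mu$ ranges over the messages that $P_i$ has received.

A *linear protocol* is a fixed sequence of $C$ messages. Each is a quantity of its sender and has one receiver. Each party then outputs a vector $Z_i$ of quantities. We require that $Z\in V$ always, and that ${\rm sec}(Z)$ is the coordinatewise product of ${\rm sec}(X)$ and ${\rm sec}(Y)$. The output uses the same scheme as the inputs, so it can be multiplied again.

*c) Checks:* The protocol may end with any number of free checks. A *check* consists of one quantity from each party in some set, and these quantities sum to zero in every honest run. It passes if the submitted values sum to zero. It is *pairwise* if it involves two parties, which models a hash comparison.

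The protocol is *unsound* if some corrupt party can always pass every check while leaving the honest parties with shares that extend to no valid sharing of the product. Otherwise it is *sound*.

The multiplication protocols of Trident, Tetrad (fair variant) and Quad are linear, use pairwise checks, and have a party that receives no messages. Our evaluation stages, applied to a batch of independent gates, are also linear. So are the checks of $\Pi_{\sf Relay}$ and $\Pi_{\sf Hash}$ before compression, and those of $\Pi_{\sf Hash}$ are pairwise.

### B. Building Blocks

Fix the randomness, and write $q(X,Y)$ for the value of $q$ in the honest run on $X,Y$. A *test* $\tau$ is a formal linear combination of pairs $(X,Y)\in V^2$. Define $q[\tau]$ by linear extension of
$$q[(X,Y)]=q(X,Y)-q(X,0)-q(0,Y)+q(0,0).$$
By (3), $q[\tau]=f[\tau]+\sum c_\mu\mu[\tau]$, which does not depend on the randomness. The quantities in a check sum to zero on every test. Moreover $Z[\tau]\in V$, and we put $z[\tau]={\rm sec}(Z[\tau])$. For a single pair, $z[\tau]$ is the product of its secrets.

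Call $P_i$ *idle* in $\tau$ if every pair in $\tau$ has $X_i=0$ or $Y_i=0$. Then $f[\tau]=0$ for all local functions $f$ of $P_i$. A message *enters* $S$ if its receiver is in $S$ and its sender is not.

**Lemma IV.1.** *Suppose that all parties in $S$ are idle in $\tau$ and all messages entering $S$ vanish on $\tau$. Then $z[\tau]_g=0$ whenever $S$ is qualified for $g$.*

*Proof.* By induction over the messages, every quantity of a party in $S$ vanishes on $\tau$. Hence $Z[\tau]_S=0$. ∎

**Lemma IV.2.** *Let $e_g$ denote the $g$-th unit vector.*

*(a) Two sets unqualified for $g$ cannot cover all four parties. Hence every triple is qualified for $g$, and any two pairs unqualified for $g$ intersect.*

*(b) For every pair $S$, there is a test $\tau_{S,g}$ in which $S$ is idle and $z[\tau_{S,g}]=e_g$.*

*(c) If a pair not containing $P_a$ is unqualified for $g$, there is a test $\sigma_{a,g}$ in which all parties other than $P_a$ are idle and $z[\sigma_{a,g}]=e_g$.*

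*Proof.* (a) Suppose they do. Take $X$ vanishing on one set and $Y$ vanishing on the other, both with $g$-th secret 1. Everyone is idle in $(X,Y)$, which contradicts Lemma IV.1 for the set of all parties. The claim about triples follows because single parties are unqualified.

(b) Take two sharings of $e_g$, one vanishing at each member of $S$.

(c) Take $X$ vanishing on the pair, with $g$-th secret 1. Take a sharing $Y$ of $e_g$ vanishing at the remaining party other than $P_a$. ∎

Let ${\rm in}(S)$ count the messages entering $S$. Every message enters exactly two of the six pairs, so
$$2C=\sum_{|S|=2}{\rm in}(S).\tag{4}$$

### C. Linear Checks Require Three Elements

**Theorem IV.3.** *In a sound linear protocol, every pair is qualified for every coordinate, and $C\ge3n$.*

*Proof.* If some pair is unqualified for $g$, a test $\sigma=\sigma_{a,g}$ exists. Let $P_a$ add the constant $f[\sigma]$ to the local term of each of its quantities. The other parties are idle in $\sigma$, so by induction every quantity $q$ in the protocol shifts by $q[\sigma]$.

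All checks therefore pass. The honest outputs agree with $Z+Z[\sigma]$, whose secret is wrong by $e_g$. The honest triple is qualified, so the protocol is unsound.

Thus every pair $S$ is qualified for every $g$. By Lemma IV.1, the values of the messages entering $S$ define an injective linear map on the span of $\tau_{S,1},\dots,\tau_{S,n}$. Hence ${\rm in}(S)\ge n$, and (4) gives $C\ge3n$. ∎

### D. Hash Comparisons Require Nine Halves

**Theorem IV.4.** *If a sound linear protocol uses only pairwise checks and $P_0$ receives no messages, then $C\ge9n/2$.*

*Proof.* For $i\in\{1,2,3\}$, let $P_i$ receive $p_i$ messages from $P_0$ and $o_i$ other messages. Let $H_i\subseteq\mathbb F^{o_i}$ be the space of values taken by the latter on tests in which $P_0$ and $P_i$ are idle. These are exactly the messages entering $\{P_0,P_i\}$, so the previous proof gives $\dim H_i\ge n$.

On such tests, all quantities of $P_0$ vanish. Hence in any check between $P_0$ and $P_i$, the linear form that $P_i$ applies to its $o_i$ other messages vanishes on $H_i$.

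We claim that
$$p_1+o_1+p_2+o_2\ge3n.\tag{5}$$
Suppose not. On the $n$-dimensional span of the tests $\tau_{\{P_1,P_2\},g}$, impose two requirements:

- the messages from $P_0$ to $P_1$ and $P_2$ vanish;
- for $i=1,2$, the vector of other messages to $P_i$ lies in $H_i$.

These amount to at most $p_1+p_2+(o_1-n)+(o_2-n)<n$ homogeneous linear equations. So some solution $\tau$ has $z[\tau]\ne0$.

Let a corrupt $P_3$ send, for each of its messages $\mu$, the value from the honest run plus $\mu[\tau]$. The messages of $P_0$ do not change. By the first requirement and induction, every quantity $q$ of $P_1$ or $P_2$ shifts by $q[\tau]$. These shifts are public constants. Party $P_3$ can subtract them from what it receives, so it can indeed compute its honest-run values.

Checks between $P_1$ and $P_2$ pass because they hold on $\tau$. Checks between $P_0$ and $P_i$, for $i=1,2$, pass because the two requirements make the shift of $P_i$'s quantity zero. In a check involving $P_3$, it cancels the other party's known shift.

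The outputs of the qualified pair $\{P_1,P_2\}$ now determine a secret that is wrong by $z[\tau]$. This contradicts soundness and proves (5). Adding (5) to its analogues for the other two pairs gives $2C\ge9n$. ∎

### E. Every Linear Protocol Requires Five Halves

Without soundness, some pairs may be unqualified, and (4) alone is too weak. We recover the loss by counting messages that enter a pair but concern products it cannot reconstruct.

**Theorem IV.5.** *Every linear protocol, sound or not, has $C\ge5n/2$.*

*Proof.* For a pair $S$, let $U_S$ be the set of coordinates for which $S$ is unqualified. Let $U^a$ be the union of the sets $U_S$ over the three pairs that avoid $P_a$. Fix a test $\sigma_{a,g}$ for each $g\in U^a$. For $U\subseteq U^a$, let $E_a(U)$ be the span of $\{\sigma_{a,g}:g\in U\}$.

*Leading messages.* A nonzero $\tau\in E_a(U)$ has $z[\tau]\ne0$. By Lemma IV.1 for the triple without $P_a$, some message is nonzero on $\tau$. Call the earliest such message the *lead* of $\tau$. Its sender is $P_a$, because everyone else is idle.

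Let $L_a(U)$ be the set of leads of nonzero elements of $E_a(U)$. The message values define an injective map on $E_a(U)$, so Gaussian elimination gives $|L_a(U)|=|U|$. Also $L_a(U)\subseteq L_a(U^a)$.

*Messages entering a pair.* For $P_a\notin S$, let $\nu(a,S)$ count the messages in $L_a(U_S)$ whose receiver is in $S$. We claim that
$${\rm in}(S)\ge n-|U_S|+\sum_{P_a\notin S}\nu(a,S).\tag{6}$$
Take the tests $\tau_{S,g}$ for $g\notin U_S$. For each message counted by some $\nu(a,S)$, also take a test in $E_a(U_S)$ with that lead. The pair $S$ is idle in all these tests. It suffices to show that their values on the messages entering $S$ are linearly independent.

Suppose that a combination $\tau$ vanishes on those messages. By Lemma IV.1, $z[\tau]$ vanishes outside $U_S$. Tests of the second kind have $z$ supported in $U_S$, so all coefficients of the first kind are zero.

Tests of the second kind have distinct leads, each of which enters $S$. If any coefficient were nonzero, the earliest lead with a nonzero coefficient would be nonzero on $\tau$. This proves (6).

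*Counting.* The receiver of a message from $P_a$ lies in all but one of the three pairs avoiding $P_a$. So each message in $L_a(U^a)$ is omitted from at most one count $\nu(a,S)$ for which it belongs to $L_a(U_S)$. Therefore
$$\sum_{S\not\ni P_a}\nu(a,S)\ \ge\sum_{S\not\ni P_a}|U_S|-|U^a|.$$
Each pair avoids two parties. Summing over $a$ and using (4) and (6) gives
$$2C\ \ge\ 6n+\sum_S|U_S|-\sum_a|U^a|\ =\ \sum_{g=1}^n(6+d_g-b_g).$$
Here $d_g$ counts the pairs unqualified for $g$, and $b_g$ counts the parties avoided by at least one of them.

If $d_g=0$, then $b_g=0$. If $d_g=1$, then $b_g=2$. If $d_g=2$, the two pairs share a party by Lemma IV.2(a), so $b_g\le3$. If $d_g\ge3$, then $b_g\le4$. In every case $6+d_g-b_g\ge5$, so $2C\ge5n$. ∎

## V. Conclusion

For linear four-party multiplication, the optimal amortized cost is 5/2 elements with no restriction on verification, and 3 with linear checks. It is 9/2 with pairwise checks when one party receives nothing. Thus a quarter of Trident's communication can be removed under its own design constraints, and half can be removed by checking among three parties instead of two.

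We leave three questions open. Can linear checks achieve 3 elements at one round per layer over $\mathbb Z_{2^\ell}$? What is the optimum for pairwise checks when all four parties receive messages? Can a PRF-based protocol go below 5/2 by processing messages nonlinearly, or by changing its sharing scheme between layers?

## Appendix A. Verification for $\Pi_{\sf Split}$

The *transcript* $T$ of a prover consists of the constant 1, the pads it knows, and the messages it has sent and received. Each entry is known to another party. Fix one such party as the *witness* of that entry.

The prover's shares are linear forms in $T$. For a product, its masked value is the message it sent, minus the receiver's output mask, plus the message it received. For its own input, the value is the first input message minus the corresponding pad. The other cases are immediate.

Each remaining message is prescribed by a formula of degree at most two in these forms. So the prover followed the protocol exactly when $N=O(|{\sf ckt}|)$ equations of the form
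$$L_e(T)=\sum_d U_{e,d}(T)\,V_{e,d}(T),\qquad e=1,\dots,N,\tag{7}$$
hold, where $L_e$, $U_{e,d}$ and $V_{e,d}$ are public linear forms. An honest prover satisfies (7) whatever messages it receives. A prover's first wrong message violates its equation.

Let $E$ be the Galois ring of degree $\delta=\kappa+\lceil\log|{\sf ckt}|\rceil$ over $R$. Let $\Omega\subseteq E$ contain one lift of each element of the residue field. Differences of distinct elements of $\Omega$ are units. Hence a nonzero polynomial over $E$ has at most as many roots in $\Omega$ as its degree.

> **Protocol $\Pi_{\sf Prove}$** (run for each prover).
> 1. $\mathcal F$ announces a random $\theta\in\Omega$. Put $w=\sum_e\theta^eL_e$, $u=(\theta^eU_{e,d})_{e,d}$ and $v=(V_{e,d})_{e,d}$. Pad the vectors with zeros to length $2^J$, where $1\le J=O(\log|{\sf ckt}|)$.
> 2. For $p=1,\dots,J$, split $u=(u',u'')$ into halves and put $u(\xi)=(1-\xi)u'+\xi u''$, and likewise for $v$. The prover gives $\mathcal F$ the three coefficients of $h_p(\xi)=\langle u(\xi),v(\xi)\rangle$. Then $\mathcal F$ announces a random $\theta_p\in\Omega$, and $u,v$ are replaced by $u(\theta_p),v(\theta_p)$.
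> 3. Now $(w,u,v)\in E^3$ is a public linear function of $T$. Each witness gives $\mathcal F$ the contribution of its entries, and the prover submits all three contributions.
> 4. The proof passes if the submissions match and their sum $(w,u,v)$ satisfies
> $$w=h_1(0)+h_1(1),\qquad h_p(\theta_p)=h_{p+1}(0)+h_{p+1}(1)\ \ (p<J),\qquad h_J(\theta_J)=uv.$$
>
> $\mathcal F$ announces only whether all four proofs passed.

## Appendix B. Security of our Constructions

Let $P_c$ be corrupt. Replace the PRF under the key it lacks by a random function, which changes the execution only negligibly for an efficient observer.

Define each input of $P_c$ as the version held by its lowest-numbered recipient. Say that $P_c$ *deviates* if, before verification, it sends a message different from the one prescribed by these inputs, its pads and its received messages. Its *first deviation* refers to the following order: inputs, then packs, then gates and passes in topological order.

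The first lemma adapts the privacy argument of [8] to packs.

**Lemma B.1.** *Whatever $P_c$ does, each message it receives before verification is uniform and independent of its previous view and the honest inputs.*

*Proof.* Party $P_0$ receives nothing, so let $c\ne0$. Every message to $P_c$ has its own $c$-pad as a summand. This is $r$ for a pack or for step 1 of $\Pi_{\sf Relay}$, and the fresh mask $\lambda^c$ otherwise.

For each pack addressed to $P_c$, change variables from $r$ to $G$. For fixed masks this is a bijection, so these packs are uniform and independent of all other $c$-pads. The partner's share at a covered gate $g$ becomes $\beta^{cj}_g+\gamma^{cj}_g-G$.

Call a $c$-pad *spent* once its message has been sent. We claim that every honest party's masked values, and every message to $P_c$ minus its own pad, depend only on spent $c$-pads. We argue by induction over the messages.

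The formulas for a gate use earlier messages, the masked values and masks of its input wires, and its packs. Any $c$-pad in those input masks was spent when the corresponding wire reached $P_c$. Passes likewise use only earlier values.

The only way an unspent pad can enter is through a pack addressed to an honest $P_i$. Such a pack may cover a gate $g$ with an honest partner $P_j$ and a later gate $h$ with partner $P_c$. At $g$, the term $\gamma^{ic}_h$ occurs with opposite signs in the two honest shares, so it cancels from the resulting masked values. At $h$, the extra term $\gamma^{ij}_g$ contains no $c$-pad.

This proves the claim. Each message to $P_c$ is therefore masked by an independent uniform element. ∎

**Lemma B.2.** *In each of the four protocols:*

*(i) if $P_c$ deviates, $\mathcal F$ rejects except with negligible probability;*

*(ii) if $P_c$ does not deviate, the verdict can be computed efficiently from its view and its submissions.*

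*Proof.* **$\Pi_{\sf Relay}$ and $\Pi_{\sf Fast}$.** We show that the first deviation, by an error $\varepsilon\ne0$, makes some check on $P_c$ nonzero. This is immediate for an input or a pack. Otherwise the honest versions of the gate's inputs are correct, so each $K^{ij}$ on $P_c$ equals $z^i-xy$.

In $\Pi_{\sf Relay}$, an error by $P_s$ gives $K^{t3}=\varepsilon$. An error by $P_3$ reaches both $z^1$ and $z^2$, so $K^{12}=\varepsilon$. An error by $P_t$ gives $K^{s3}=\varepsilon$.

In $\Pi_{\sf Fast}$, an error by $P_1$ changes $z^2$ or $z^3$, and hence $K^{23}$ or $K^{32}$. An error by $P_j$ changes $z^1$, and hence $K^{1k}$.

All terms of the checks on $P_c$ are held by honest parties, and $W_c$ is independent of them. A random subset sum of a nonzero vector vanishes with probability at most $1/2$, as one sees by toggling a nonzero entry. So $\mathcal F$ accepts with probability at most $2^{-\kappa}$.

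Without a deviation, all checks are zero. Then $\mathcal F$ accepts exactly when $P_c$ submits its prescribed vectors.

**$\Pi_{\sf Hash}$.** By collision resistance, we may assume that acceptance implies that the honest parties among $P_1,P_2,P_3$ have equal versions of all inputs and products. This excludes a deviation during input sharing.

Let $c\ne0$. At the gate of the first deviation, the recipient of $P_c$'s message obtains a wrong version. The other honest party among $P_1,P_2,P_3$ has that recipient as its partner, and obtains the correct version. So $\mathcal F$ rejects.

Let $c=0$, and let $\varepsilon^i_g$ be the error in the pack of $P_i$ that covers gate $g$. Assuming acceptance, we show by induction on $g$ that all these errors vanish. If the earlier gates are correct, then $z^i=xy+\varepsilon^i_g$, so $\varepsilon^1_g=\varepsilon^2_g=\varepsilon^3_g$. One of the three is zero:

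- for $g=1$, the comparison of the first pack gives $\varepsilon^3_1=0$;
- for even $g$, we have $\varepsilon^1_g=\varepsilon^1_{g-1}=0$;
- for odd $g>1$, we have $\varepsilon^3_g=\varepsilon^3_{g-1}=0$.

Hence $P_0$ did not deviate. Without a deviation, $\mathcal F$ again accepts exactly when the submissions of $P_c$ are the prescribed ones.

**$\Pi_{\sf Split}$.** If $P_c$ deviates, its transcript violates (7), and all its witnesses are honest. Except with probability $N/2^\delta$, we have $w\ne\langle u,v\rangle$ in step 1.

While the current claim is false, any $h_p$ consistent with it differs from the true polynomial. The two agree at $\theta_p$ with probability at most $2/2^\delta$. So the proof passes with probability at most $(N+2J)/2^\delta=O(2^{-\kappa})$.

For (ii), the outcome of $P_c$'s own proof is determined by its transcript, the public coins and its submissions. An honest prover's proof passes exactly when $P_c$ submits its correct contribution, which it knows. ∎

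*Proof of security in Theorem III.1.* The simulator gives $P_c$ its keys and sends it uniform messages. It extracts the inputs of $P_c$ as defined above and determines whether $P_c$ deviates. It then plays $\mathcal F$, sampling any public coins honestly. It rejects if $P_c$ deviated, and otherwise computes the verdict by Lemma B.2(ii).

On rejection, it aborts the ideal computation. On acceptance, it submits the extracted inputs and announces the ideal output.

By Lemmas B.1 and B.2, the view up to and including the verdict is indistinguishable from the real one. Without a deviation, all honest shares are correct. During reconstruction, $P_c$ can spoil at most one version: its own if $c\ne0$, or $v^3$ in $\Pi_{\sf Relay}$ if $c=0$. So every party receives the correct output. Replacing $\mathcal F$ by its emulation [19] completes the proof. ∎
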